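# Limits of Deflating in Value and Strategy Iteration on Concurrent Stochastic Reachability Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping criteria for concurrent stochastic reachability games pair value iteration from below with a decreasing sequence of upper bounds. To make this sequence converge they *deflate*, that is, they cap the bounds of a set of states at a common number. We determine how fast the best method of this kind can be. We allow every sequence of inductive upper bounds in which each step is a Bellman update, a greedy strategy-iteration step for the safety player, or a simultaneous deflation of arbitrary sets to $k$ freely chosen numbers. Take games with an odd number $N\ge k+3$ of states, $m\ge3$ moves, and probabilities that are multiples of $1/4$. In the worst case, the shortest sequence from the trivial bound to error $1/100$ has $2^{m^{\Theta(N-k)}}$ steps. The lower bound holds on games where iteration from below reaches error $\varepsilon$ within $N+\log_2(1/\varepsilon)$ steps. We also give a one-state game on which, in exact arithmetic, deflating fails to converge if it is triggered only by locally optimal non-leaving strategies, as in the criterion published at LICS 2025.

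## 1 Introduction

In a *concurrent stochastic game*, two players move a token through a finite set of states. They pick their moves at the same time, and the pair of moves determines a distribution over successors. Player Reach wants the token to hit a target, and player Safe wants to prevent this. *Value iteration* (VI) approaches the optimal reachability probability from below [6], but does not tell how large its current error is. A stopping criterion supplies a second sequence that approaches it from above.

Eisentraut, Křetínský and Rotar [7] proposed to obtain this sequence by *deflating*, both for VI and for *strategy iteration* (SI) of the safety player. Deflating comes from turn-based games [13]. It finds a set of states whose estimates only support each other and caps them at the value of a best exit. Grobelna, Křetínský and Weininger [8] showed that the rule of [7] does not always converge, and replaced it by a finer one.

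This leaves open what the best conceivable rule would achieve. The doubly exponential lower bound for VI and SI in [9] does not address this question. All states of its games have value 1, so the initial upper bound is already exact. One might thus hope that a good choice of sets and exits makes the upper bound converge quickly, at least when the lower one does.

We show that no choice does. Our model keeps two features of deflating. Every upper bound $U$ is *inductive*, meaning that a Bellman update does not increase it. In addition, one deflation writes only a limited number $k$ of new numbers. The sets and the numbers are arbitrary and may be chosen with full knowledge of the solution. Ordinary deflating has $k=1$, and solving a subgame of $k$ states exactly counts as one step. With $N$ states and $k=N$, one step solves the game. We prove that even for $k=0.99N$, doubly exponentially many steps can be necessary.

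**Our Approach.** We take the two chains of the Purgatory Duel [5] and join them by a new *hub* state. The hub is designed so that all inductive bounds below 1 at the hub are described by a single chain of inequalities. This description shows that a moderately accurate bound assigns different numbers to all states. It also shows that the bound at a state of index $i$ determines the bound at the hub up to an error doubly exponentially small in $i$. A deflation with $k$ new numbers leaves $N-k$ states untouched, so it hardly moves the hub. The hub also offers Reach a bet that pays the current estimate against any greedy strategy of Safe. This makes SI as slow as VI.

For the converse, we follow concave transformations of the value. They show that deflating can be slow only if distinct values lie very close together.

We obtain the following results, where $m$ is the number of moves.

- On an explicit family of games, any mixture of Bellman updates, greedy SI steps and inductive deflations to $k$ numbers needs $2^{\Omega(m^{(N-k)/2})}\log(1/\varepsilon)$ steps to get from the trivial bound to error $\varepsilon\le1/100$. Iteration from below is fast on these games (Theorems 1 and 2).
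- For fixed precision and a fixed denominator of the probabilities, this is tight up to the constant factor in the exponent of $m$ (Corollary 1). For $k=1$, an explicit algorithm attains it in the same sense, including the factor $\log(1/\varepsilon)$ (Theorem 3). For general $k$, we show that a short sequence exists (Theorem 4).
- In exact arithmetic, rules that deflate only when a non-leaving strategy is locally optimal fail on a one-state game. This applies to the rule of [8] (Proposition 1).

**Further Related Work.** Purgatory was introduced in [11] and generalised in [9]. Chatterjee, Hansen and Ibsen-Jensen [5] built the Purgatory Duel to show that Safe needs doubly exponentially small probabilities. Our two chains and their triangular matrices come from these works. The result of [5] concerns the size of numbers and does not bound the number of exact steps. Convergent SI for the safety player in turn-based games is given in [4].

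Asadi and Chatterjee [1] use concave transformations of the value as succinct certificates. We use the same device to bound rates of convergence. Our use of real algebraic geometry follows [10]. The recent preprint [2] approximates the value in polynomial time by a different method, so the obstacle we exhibit belongs to deflating and not to the problem. Methods that guess a whole vector and then verify it, such as [12], are outside our model.

## 2 Stochastic Games

**Definition 1 (Concurrent game).** A game has a set $S$ of $N$ non-terminal states and two absorbing terminals, the target $\top$ and the sink $\bot$. In each $s\in S$, both players have a finite non-empty set of moves. Moves $j$ of Reach and $j'$ of Safe determine a distribution $\delta(s,j,j')$ on $S\cup\{\top,\bot\}$.

The *value* $v(s)$ is the supremum probability of reaching $\top$ from $s$ that Reach can guarantee. As usual, states of value 0 are merged into $\bot$ in a preprocessing step, so $v>0$ on $S$.

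**Valuations.** A *valuation* is a map $U\colon S\to[0,1]$, extended by $U(\top)=1$ and $U(\bot)=0$. Let $A_s(U)$ be the matrix with entries $\sum_{s'}\delta(s,j,j')(s')\,U(s')$, where Reach picks the row. Let $\mathsf{Pre}(U)(s)$ be the value of this matrix game. Its optimal mixed moves are called *locally optimal* for $U$.

The operator $\mathsf{Pre}$ is monotone and non-expansive in the maximum norm. The iterates $L^0=0$, $L^{t+1}=\mathsf{Pre}(L^t)$ converge to $v$, which is the least fixpoint of $\mathsf{Pre}$ [6].

**Inductive Bounds.** A valuation $U$ is *inductive* if $\mathsf{Pre}(U)\le U$. By monotonicity, this implies $U\ge v$. The constant $1$ and $v$ are inductive. For a memoryless strategy $\sigma$ of Safe, let $v_\sigma$ be the maximal reachability probability against $\sigma$. It is inductive too, since $v_\sigma(s)$ is the largest entry of $A_s(v_\sigma)\sigma(s)$.

**Definition 2 (Steps).** Let $U$ be inductive. A valuation $U'$ arises from $U$ by

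- a *Bellman step* if $U'=\mathsf{Pre}(U)$ on some set of states and $U'=U$ elsewhere;
- a *strategy step* if $U'=v_\sigma$ for some $\sigma$ that is locally optimal for $U$ in every state;
- a *$k$-level deflation* if $U'\le U$, $U'$ is inductive, and $U'$ takes at most $k$ distinct values on $\{s\mid U'(s)<U(s)\}$.

In all three cases $U'$ is inductive. We write $U[X{\downarrow}c]$ for the valuation that equals $\min(U,c)$ on $X$ and $U$ elsewhere. The 1-level deflations of $U$ are exactly the inductive valuations of this form.

*Example 1.* Each pass of the procedure DEFLATE for VI in [7] is a 1-level deflation (Lemma 3). One iteration of that algorithm therefore consists of at most $N+1$ steps. Freezing all but $k$ states and replacing the bounds of these $k$ states by the least fixpoint of the remaining equations is one $k$-level deflation.

## 3 Value Iteration

### 3.1 Deflating Only When Staying Is Optimal

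We first explain why our model allows deflations that local optimality does not suggest. Consider a single state $s$, where Reach plays *hide* or *run* and Safe plays *wait* or *throw*. The pair (hide, wait) returns to $s$. The other pairs end the game, with probabilities of reaching $\top$ as shown in

$$A_s(U)=\begin{pmatrix}u&2/3\\ 1/3&1\end{pmatrix},\qquad u=U(s).$$

A mixed move of Reach is *non-leaving* if some reply keeps the token in $s$ with probability 1.

**Proposition 1.** *This game has value $1/3$. Suppose an algorithm starts from $U^0=1$, performs exact Bellman steps, and otherwise changes the bound only if Reach has a locally optimal non-leaving mixed move. Then all its bounds exceed $2/3$.*

*Proof.* Running guarantees $1/3$, and always waiting concedes at most $1/3$. For $u>2/3$, the matrix has no saddle point and its value is $1-2/(9u)>2/3$. The only non-leaving move is pure *hide*. It guarantees just $2/3$, so it is not locally optimal. By induction, only Bellman steps occur and $u$ stays above $2/3$. ∎

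The iterates are $1,\frac79,\frac57,\dots$, and hiding becomes optimal only at their limit $2/3$. The procedure of [8] deflates *bloated* end components. These are defined through *hazardous* strategies, which are locally optimal and non-leaving [8, Definitions 16 and 18]. Hence that procedure never acts on this game, and its convergence claim fails as stated. In contrast, capping $s$ at $1/3$ is a valid 1-level deflation from the start.

### 3.2 A Game on Which All Deflating Is Slow

**Definition 3 (The game $G_{n,m}$).** Let $n\ge1$ and $m\ge2$. The $N=2n+1$ states are $h,a_1,\dots,a_n,b_1,\dots,b_n$. Put $a_0=\top$ and $b_0=\bot$. In $a_i$ and $b_i$, Reach picks $j$ and Safe picks $j'$ from $\{1,\dots,m\}$. The successor is as follows.

| | $j<j'$ | $j=j'$ | $j>j'$ |
|---|---|---|---|
| in $a_i$ | $h$ | $a_{i-1}$ | $\bot$ |
| in $b_i$ | $\top$ | $b_{i-1}$ | $h$ |

In the hub $h$, Safe plays *down* or *up*, and Reach has three moves. Two of them are deterministic.

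| | down | up |
|---|---|---|
| bet | $\top$ | $\bot$ |
| enter | $b_n$ | $a_n$ |

The third move, *quit*, leads to $h,\top,\bot$ with probabilities $\frac12,\frac14,\frac14$, whatever Safe does.

The inductive bounds of this game have an exact description.

**Lemma 1.** *A valuation $U$ of $G_{n,m}$ with $c:=U(h)<1$ is inductive if and only if $c\ge\frac12$ and*

$$U(a_i)=\frac{c}{1-\alpha_i^{m^i}},\qquad 1-U(b_i)=\frac{1-c}{1-\beta_i^{m^i}}\qquad(1\le i\le n)$$

*for some numbers with*

$$1-c\le\alpha_1\le\dots\le\alpha_n\le\beta_n\le\dots\le\beta_1\le c .$$

**Theorem 1.** *In $G_{n,m}$ we have $v(h)=\frac12$, and the following hold.*

1. *Iteration from below satisfies $v-L^{n+t}\le2^{-t-1}$ for all $t\ge0$.*
2. *Let $1\le k<N$ and suppose that $M:=m^{\lceil (N-k)/2\rceil}\ge6$. Let $U^0$ be inductive with $U^0(h)\ge\frac47$, for instance $U^0=1$. Let each $U^{t+1}$ arise from $U^t$ by a Bellman step or a $k$-level deflation. If $U^t(h)\le v(h)+\varepsilon$, then*

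$$t\ \ge\ \frac1{28}\Big(\frac74\Big)^{M}\ln\frac1{14\varepsilon}.$$

*Proof Sketch.* The move *quit* halves the error of $L^t(h)$ in every iteration. For the second part, let $c\le4/7$. The intervals $[(1-c)^{m^i},c^{m^i}]$ are then disjoint, so Lemma 1 makes all $N$ bounds distinct. A $k$-level deflation thus leaves some $a_i$ or $b_i$ with $m^i\ge M$ unchanged. This allows the hub to drop by at most $c^{m^i}-(1-c)^{m^i}$. The full proof is in Appendix B.

*Example 2.* The game $G_{10,2}$ has 21 states. Iteration from below is within $1/100$ of the value after 16 steps. Certifying this precision by Bellman steps and ordinary deflations takes more than $10^{247}$ steps. If any ten states can be solved exactly in one step, it still takes more than $10^{14}$.

## 4 Strategy Iteration

A strategy step solves a whole Markov decision process and may change all $N$ bounds to distinct numbers. The counting argument above does not apply to it. Nevertheless, it does not help.

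**Theorem 2.** *Theorem 1(2) remains true if strategy steps are allowed as well, in any order with the other steps and with any tie-breaking.*

*Proof Sketch.* Let $p$ be the probability of *down*. The move *bet* pays $p$. If $U(h)<1$, the payoff of *enter* decreases strictly in $p$, although its slope may be tiny. A greedy Safe therefore equalises the two and plays $p=\mathsf{Pre}(U)(h)$. Against this strategy, Reach collects $\mathsf{Pre}(U)(h)$ by betting at once. So at the hub, a strategy step achieves no more than a Bellman step. Appendix C also treats *quit* and the ties that arise when $U(h)=1$.

*Example 3.* The theorem covers SI started from the uniform strategy $\sigma$. If Reach always enters and always picks $j=1$, the target is reached with probability at least $1-m^{-n}$. Hence $v_\sigma(h)\ge4/7$ whenever $m^n\ge6$.

## 5 Optimal Deflating

We now show that the lower bound has the right order. In this section the game is arbitrary. Each player has at most $m\ge2$ moves per state, and all probabilities are multiples of $1/q$ for an integer $q\ge2$.

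Algorithm 1 gives every state the best bound that any 1-level deflation can give it, up to a precision $\eta\in\{\frac12,\frac14,\dots\}$. It does not inspect which strategies are locally optimal.

```
Algorithm 1: One round of optimal deflating

LARGEST(U, c):
    X := S
    while some s in X has Pre(U[X↓c])(s) > c:  remove s from X
    return X

ROUND(U, η):
    for each s in S, find by bisection the least multiple c_s of η
        in [0,1] such that s is in LARGEST(U, c_s)
    return the valuation s ↦ min(U(s), c_s)
```

For the analysis we also allow $\eta=0$, where $c_s$ is the least such real number.

**Theorem 3.** *Let $0=x_0<\dots<x_\nu=1$ be the distinct numbers among $0$, $1$ and the values $v(s)$. Put $H=\lceil\sum_{j=1}^{\nu}1/(x_j-x_{j-1})\rceil$. Let $U^0=1$ and $U^{t+1}=\mathrm{ROUND}(U^t,\eta_t)$. Then*

$$v\le U^t\le v+2^{-\lfloor t/H\rfloor}+\sum_{i<t}\eta_i,\qquad\text{and}\qquad H\le q^{m^{O(N)}}.$$

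*Each round amounts to at most $N$ 1-level deflations. For $\eta_t>0$, it solves $O(N^3\log(1/\eta_t))$ matrix games.*

*Proof Sketch.* A concave function of $v$ gives an inductive bound. Replacing one corner of the function by a chord is a 1-level deflation. Cutting all corners repeatedly is value iteration for a fair random walk on $x_0,\dots,x_\nu$, whose expected absorption time is at most $H/2$. See Appendix D.

With $\eta_t\le\varepsilon/(2(t+1)(t+2))$, the test $U^t-L^t\le\varepsilon$ is therefore sound and eventually succeeds on every game. The next theorem shows that for general $k$, only the difference $N-k$ matters.

**Theorem 4.** *Let $1\le k<N$ and $0<\varepsilon\le\frac12$. Some sequence of at most $(q/\varepsilon)^{m^{O(N-k)}}$ $k$-level deflations leads from $1$ to a valuation $U\le v+\varepsilon$.*

*Proof Sketch.* Let $d=N-k$. If $N=O(d)$, use Theorem 3. Otherwise, compare the $d$ lowest values with the $d$ highest. If they are well separated, freezing the two groups alternately contracts the error. If not, almost all states have almost the same value. Quantifier elimination in $O(d)$ variables then yields an accurate inductive bound with few levels. See Appendix D.

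**Corollary 1.** *Let $m\ge3$, let $N$ be odd, and let $1\le k\le N-3$. Consider games with $N$ states, at most $m$ moves per player and state, and probabilities that are multiples of $1/4$. In the worst case, the least number of Bellman steps, strategy steps and $k$-level deflations that leads from $1$ to error at most $1/100$ is $2^{m^{\Theta(N-k)}}$.*

This follows from Theorems 2 and 4, since here $M\ge9$.

## 6 Conclusion and Future Work

Deflating can be made to converge on all concurrent reachability games. However, as long as the bounds stay inductive, no choice of end components, exits or layers avoids a doubly exponential worst case. Neither does greedy strategy iteration, nor solving any fixed proper fraction of the game exactly.

The obstacle is that states are lowered *to* a common number. Lowering them *by* a common amount is much stronger. The valuations $\min(1,v+e)$ are inductive for all $e\ge0$, so at most $N$ such shifts lead from $1$ to $v$. This path uses knowledge of $v$, and it would be interesting to find a simple rule that follows it approximately. We also leave open the exact constant in the exponent of Corollary 1.

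## A Additional Facts on Inductive Bounds

The second part of the next lemma is the concavity argument of [1].

**Lemma 2.** *Let $U$ and $W$ be inductive.*

1. *The valuation $\min(U,W)$ is inductive.*
2. *If $\varphi\colon[0,1]\to[0,\infty)$ is concave and $\varphi(1)\ge1$, then $\min(1,\varphi\circ U)$ is inductive.*

*Proof.* The first part follows from monotonicity. For the second, $\psi=\min(1,\varphi)$ is concave and maximal at 1, hence non-decreasing. Let Safe play a locally optimal mixed move for $U$ at $s$. For every move of Reach, the random successor $s'$ satisfies

$$\mathbb E\,\psi(U(s'))\le\psi(\mathbb E\,U(s'))\le\psi(U(s)).$$

At the terminals, the new valuation equals $1=\psi(1)$ and $0\le\psi(0)$. Its expectation is therefore at most the left-hand side. ∎

For inductive $U$ we have $\mathsf{Pre}(U[X{\downarrow}c])\le\mathsf{Pre}(U)\le U$. Hence

$$U[X{\downarrow}c]\text{ is inductive}\iff \mathsf{Pre}(U[X{\downarrow}c])(s)\le c\ \text{ for all }s\in X.\tag{1}$$

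We recall the deflation of [7]. A move of Reach at $s\in X$ is *staying* if every reply keeps the token in $X$. An *exit* is a mixture of non-staying moves that leaves $X$ with positive probability against every reply. The *best exit* value is the supremum, over $s\in X$ and exits at $s$, of the payoff guaranteed in $A_s(U)$. One pass of DEFLATE caps $X$ at this value.

**Lemma 3.** *If $U$ is inductive and $c$ is the best exit value of $X$, then $U[X{\downarrow}c]$ is inductive.*

*Proof.* We check (1) at $s\in X$. If $s$ has no exit, then some move of Safe keeps the token in $X$ against all moves of Reach. This move concedes at most $c$.

Otherwise, every mixture with full support on the non-staying moves is an exit. By continuity, the non-staying rows of $A_s(U)$ form a game of value at most $c$. An optimal reply in that game concedes at most $c$ on these rows. After capping, it concedes at most $c$ on the staying rows too. ∎

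## B Proofs for Value Iteration

### B.1 The Inductive Bounds of $G_{n,m}$

For $x,c\in[0,1]$, let $T(x,c)$ be the value of the $m\times m$ matrix with $x$ on the diagonal, $c$ above it and $0$ below it. The function $T$ is non-decreasing in both arguments. By Definition 3, with the players exchanged at $b_i$,

$$\mathsf{Pre}(U)(a_i)=T\big(U(a_{i-1}),U(h)\big),\qquad 1-\mathsf{Pre}(U)(b_i)=T\big(1-U(b_{i-1}),\,1-U(h)\big).\tag{2}$$

The following computation is standard for Purgatory games [5, 9].

**Lemma 4.** *If $x\le c$, then $T(x,c)=x$. If $c>0$ and $x=c/(1-z)$ with $0<z<1$, then $T(x,c)=c/(1-z^m)$.*

*Proof.* In the first case, the top left entry is a saddle point. In the second, give row $j$ the weight $z^{j-1}$. The weighted sum of column $j'$ is

$$xz^{j'-1}+c\,\frac{1-z^{j'-1}}{1-z}=x.$$

Symmetrically, the column weights $z^{m-j'}$ give every row the weighted sum $x$. Both families of weights add up to $(1-z^m)/(1-z)$. Normalising gives the claim. ∎

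*Proof of Lemma 1.* Let $U$ be inductive. The move *quit* pays $c/2+1/4$, which is at most $c$ exactly if $c\ge\frac12$.

We have $U(a_0)=c/(1-z_0)$ for $z_0=1-c\in(0,1)$. By (2), Lemma 4 and induction, the inequalities at $a_1,\dots,a_n$ say precisely that

$$U(a_i)=\frac c{1-z_i}\quad\text{with}\quad z_{i-1}^m\le z_i<1.$$

In particular, $U(a_n)>c$.

The inequality at $h$ requires a probability $p$ of *down* such that

$$p\le c\qquad\text{and}\qquad p\,U(b_n)+(1-p)\,U(a_n)\le c.\tag{3}$$

As $p<1$, this forces $U(b_n)<c$. If $U(b_{i-1})\ge c$, then (2) and the first case of Lemma 4 give $U(b_i)\ge c$. Hence $U(b_i)<c$ for all $i$. We may thus write $1-U(b_i)=(1-c)/(1-w_i)$ with $w_i\in(0,1)$ and $w_0=c$. The inequality at $b_i$ then says precisely that $w_i\le w_{i-1}^m$.

Since $U(b_n)<U(a_n)$, condition (3) is satisfiable exactly if it holds for $p=c$. There it reads

$$c-\frac{c(1-c)}{1-w_n}+\frac{c(1-c)}{1-z_n}\le c,$$

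that is, $z_n\le w_n$. Setting $\alpha_i=z_i^{1/m^i}$ and $\beta_i=w_i^{1/m^i}$ gives the stated chain.

Conversely, the chain gives $z_i\ge z_{i-1}^m$, $w_i\le w_{i-1}^m$ and $z_n\le w_n$, with all these numbers in $(0,1)$. Together with $c\ge\frac12$, these are the inequalities at all states. ∎

**Lemma 5.** *Let $U$ be inductive.*

1. *If $U(h)\le\frac47$, then $U$ is injective on $S$.*
2. *If $\frac12\le c<1$ and $U(h)\ge c$, then for all $i$,*

$$U(a_i)\ge\frac{c}{1-(1-c)^{m^i}},\qquad 1-U(b_i)\le\frac{1-c}{1-c^{m^i}}.$$

*Proof.* For the first part, let $u=U(h)$. Lemma 1 gives $U(b_i)<u<U(a_i)$, and places $\alpha_i^{m^i}$ and $\beta_i^{m^i}$ in $[(1-u)^{m^i},u^{m^i}]$. These intervals are pairwise disjoint, because $u^m\le\frac{16}{49}<\frac37\le1-u$.

The second part holds with equality for $i=0$. It follows for all $i$ by induction, using (2), Lemma 4 and the monotonicity of $T$. ∎

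### B.2 Progress of a Single Step

Put $f_K(c)=c^K-(1-c)^K$. For a valuation $U$, let $p^*(U)$ be the value of the $2\times2$ game at $h$ formed by the rows *bet* and *enter*. Clearly $\mathsf{Pre}(U)(h)\ge p^*(U)$.

**Lemma 6.** *Let $\frac12\le c<1$ and $K=m^n$. If $U$ is inductive and $U(h)\ge c$, then*

$$p^*(U)\ge c-\min\Big(f_K(c),\ \frac{2c-1}K\Big).$$

*Proof.* Let Safe play *down* with probability $p$. If $p\ge c$, then *bet* pays at least $c$.

Let $p\le c$. Lemma 5(2) bounds $U(a_n)$ from below by a number above $c$, and $U(b_n)$ by a number below $c$. The resulting lower bound on the payoff of *enter* is smallest at $p=c$. There it equals $c-\Delta$, where

$$\Delta=\frac{c(1-c)}{1-c^K}-\frac{c(1-c)}{1-(1-c)^K}=\frac{f_K(c)}{\big(\sum_{j=0}^{K-1}c^j\big)\big(\sum_{j=0}^{K-1}(1-c)^j\big)}.$$

Both sums are at least 1, so $\Delta\le f_K(c)$. Moreover,

$$f_K(c)=(2c-1)\sum_{j=0}^{K-1}c^j(1-c)^{K-1-j}.$$

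The factor $c^j$ decreases in $j$, while $(1-c)^{K-1-j}$ increases. Chebyshev's sum inequality therefore gives $\Delta\le(2c-1)/K$. ∎

**Lemma 7.** *Let $k$ and $M$ be as in Theorem 1, and let $\frac12\le c\le\frac47$. Let $U$ be inductive with $U(h)\ge c$, and let $U'$ arise from $U$ by a Bellman step or a $k$-level deflation. Then $U'(h)\ge c-f_K(c)$ for some $K\ge M$.*

*Proof.* For a Bellman step, use Lemma 6 and $m^n\ge M$.

For a deflation, we may assume that $c':=U'(h)<c$. By Lemma 5(1), $U'$ is injective. So at most $k$ states have changed, and $h$ is one of them. At least $N-k$ of the states $a_i,b_i$ are therefore unchanged. Fewer than $N-k$ of these states have an index below $\lceil(N-k)/2\rceil$. Hence some $a_i$ or $b_i$ with $K:=m^i\ge M$ is unchanged.

Put $w=c^K$ and $z=(1-c)^K$, and note that $1-z\ge c$ and $1-w\ge1-c$. Let $\alpha_i,\beta_i$ be the parameters of $U'$ from Lemma 1. They lie in $[1-c',c']\subseteq[1-c,c]$.

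**Case A:** $U'(a_i)=U(a_i)$. By Lemma 5(2),

$$c'=U(a_i)\,(1-\alpha_i^K)\ge\frac{c\,(1-w)}{1-z}.$$

Thus $c-c'\le c\,(w-z)/(1-z)\le w-z$.

**Case B:** $U'(b_i)=U(b_i)$. By Lemma 5(2),

$$1-c'=(1-U(b_i))\,(1-\beta_i^K)\le\frac{(1-c)(1-z)}{1-w}.$$

Thus $c-c'\le(1-c)(w-z)/(1-w)\le w-z$.

In both cases $c-c'\le f_K(c)$. ∎

*Proof of Theorem 1.* Taking $c$ and all $\alpha_i,\beta_i$ equal to $\frac12$ in Lemma 1 gives an inductive valuation. So $v(h)\le\frac12$. The move *quit* gives $L^{t+1}(h)\ge L^t(h)/2+1/4$, and hence $L^t(h)\ge\frac12-2^{-t-1}$. It follows that $v(h)=\frac12$.

The error of $L^{t+1}$ at $a_i$ is at most the larger of the errors of $L^t$ at $a_{i-1}$ and at $h$. The same holds for $b_i$. By induction on $i$, the error of $L^{i+t}$ at $a_i$ and $b_i$ is at most $2^{-t-1}$. This proves the first part.

For the second part, $f_K(\frac12+e)$ is a polynomial in $e$ with non-negative coefficients and no constant term. So for $0\le e\le\frac1{14}$ and $K\ge M$,

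$$f_K(\tfrac12+e)\le14e\,f_K(\tfrac47)\le\lambda e,\qquad\text{where }\lambda:=14\,(\tfrac47)^M.$$

Since $M\ge6$, we have $\lambda<\frac12$. Lemma 7 and induction on $t$ give

$$U^t(h)-\tfrac12\ \ge\ \tfrac1{14}(1-\lambda)^t\ \ge\ \tfrac1{14}\exp(-2\lambda t).$$

If the left-hand side is at most $\varepsilon$, then $t\ge\frac1{2\lambda}\ln\frac1{14\varepsilon}$, as claimed. ∎

## C Proof for Strategy Iteration

*Proof of Theorem 2.* It suffices to extend Lemma 7 to $U'=v_\sigma$, where $\sigma$ is locally optimal for $U$. Let $K=m^n\ge M\ge6$ and $u=U(h)\ge c$.

**Case A:** $u<1$. Let $p$ denote the probability of *down*. By Lemma 1, $U(b_n)<u<U(a_n)$, so the payoff of *enter* is strictly decreasing in $p$. It exceeds the payoff $p$ of *bet* at $p=0$ and is below it at $p=1$. The maximum of the two thus has a unique minimiser, namely their crossing point $p=p^*(U)$.

Lemma 6, applied with $u$ in place of $c$, gives

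$$p^*(U)\ge u-\frac{2u-1}{4}=\frac u2+\frac14.$$

The right-hand side is the payoff of *quit*. So $p^*(U)$ remains the unique minimiser when *quit* is added, and $\sigma$ plays *down* with exactly this probability. By betting, Reach obtains $v_\sigma(h)\ge p^*(U)$. This is at least $c-f_K(c)$ by Lemma 6.

**Case B:** $u=1$. The matrix $A_{b_1}(U)$ has $0$ on the diagonal and $1$ elsewhere. So $\sigma(b_1)$ is uniform, and the move $j=1$ gives $U'(b_1)\ge1-1/m$.

Suppose that $c':=U'(h)\le\frac47$. By Lemma 1, $U'(b_1)<c'<\frac23$, which forces $m=2$. Lemma 1 then gives

$$1-U'(b_1)\ge\frac{1-c'}{1-(1-c')^2}\ge\frac{3/7}{40/49}=\frac{21}{40}.$$

This contradicts $U'(b_1)\ge\frac12$. Hence $U'(h)>\frac47\ge c$. ∎

## D Proofs for Optimal Deflating

### D.1 Algebraic Bounds

We use two facts from [3].

**Quantifier elimination** [3, Theorem 14.16]. Let $\Phi(y_1,\dots,y_r,\theta)$ be a Boolean combination of sign conditions on integer polynomials of degree at most $m$ and coefficient bit size at most $\tau$. Then $\{\theta\mid\exists y\,\Phi(y,\theta)\}$ is described by sign conditions on integer polynomials of degree $m^{O(r)}$ and bit size $\tau m^{O(r)}$. In particular, each boundary point of this set is a root of a non-zero such polynomial.

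**Root bounds** [3, Chapter 10]. For a non-zero integer polynomial of degree $D$ and bit size $\tau$, non-zero roots have absolute value at least $2^{-O(\tau)}$. Distinct roots differ by at least $2^{-O(D(\tau+D))}$.

**Lemma 8.** *There is an absolute constant $\kappa$ with the following properties.*

1. *Distinct numbers among $0$, $1$ and the values $v(s)$ differ by at least $q^{-m^{\kappa N}}$.*
2. *Let $0<\varepsilon\le\frac12$. Suppose $S$ is partitioned into $r$ blocks, on each of which $v$ varies by at most $\gamma=(\varepsilon/q)^{m^{\kappa r}}$. Then some inductive $W\le v+\varepsilon$ is constant on every block.*

*Proof.* Given a partition into $r$ blocks and $y\in[0,1]^r$, let $U_y$ equal $y_j$ on block $j$. Let $C$ be the matrix obtained from $A_s(U_y)$ by subtracting $U_y(s)+\theta$ from every entry and multiplying by $q$. Then

$$\mathsf{Pre}(U_y)(s)\le U_y(s)+\theta\tag{4}$$

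holds exactly if the pointed cone $\{\sigma\ge0\mid C\sigma\le0\}$ has an extreme ray. By Cramer's rule, this depends only on the signs of the square minors of $C$.

The entries of $C$ are affine in $(y,\theta)$, with integer coefficients of total absolute value at most $3q$. So (4) is a Boolean combination of sign conditions of degree at most $m$ and bit size $O(m\log(mq))$. The same holds for inductiveness, which is the case $\theta=0$.

For the first part, use singleton blocks. The set of $\theta$ such that some inductive $U$ has $U(s)\le\theta$ is $[v(s),\infty)$. Hence $v(s)$ is a root of a non-zero integer polynomial of degree $m^{O(N)}$ and bit size $m^{O(N)}\log q$. So are $0$ and $1$. Now apply root separation to the product of two such polynomials.

For the second part, let $y_j^*$ be the minimum of $v$ on block $j$. Let $u_j$ be $y_j^*$ rounded up to a multiple of $1/\lceil1/\varepsilon\rceil$. Consider all $\theta$ for which some $y\in\prod_j[0,u_j]$ satisfies (4) at every state. By compactness, they form a half-line $[\mu,\infty)$.

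So $\mu$ is a root of a non-zero integer polynomial of bit size $m^{O(r)}\log(q/\varepsilon)$. For $\kappa$ large enough, either $\mu\le0$ or $\mu>\gamma$. But $U_{y^*}\le v$, and therefore

$$\mathsf{Pre}(U_{y^*})\le v\le U_{y^*}+\gamma.$$

Thus $\mu\le\gamma$, which forces $\mu\le0$. A witness $y$ for $\theta=0$ gives $W=U_y$. ∎

### D.2 Convergence of Algorithm 1

*Proof of Theorem 3.* The bound on $H$ follows from Lemma 8(1).

**One round.** Let $U$ be inductive, and call $X$ *admissible for $c$* if $U[X{\downarrow}c]$ is inductive. A state that violates (1) for $X$ also violates it for every subset of $X$ that contains it. So LARGEST returns an admissible set that contains all admissible sets. It solves $O(N^2)$ matrix games.

By (1) and non-expansiveness, a set that is admissible for $c$ is admissible for every $c'\ge c$. The set $S$ is admissible for $1$. This justifies the bisection and gives the stated cost. For $\eta=0$, the least $c_s$ exists by continuity of $\mathsf{Pre}$.

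The output is the pointwise minimum of the $N$ valuations $U[\mathrm{LARGEST}(U,c_s){\downarrow}c_s]$. Taking this minimum one term at a time gives $N$ 1-level deflations, by Lemma 2(1). In particular, the output is inductive and hence at least $v$. By construction, it is at most $U'+\eta$ for every 1-level deflation $U'$ of $U$.

**Comparison with concave functions.** If $\nu=1$, then $v=1$ and there is nothing to prove. Otherwise, define functions $\varphi_t$ on $[0,1]$ that are linear between consecutive nodes $x_j$, with $\varphi_t(0)=0$ and $\varphi_t(1)=1$. Let $\varphi_0(x_j)=1$ for $j\ge1$. For $0<j<\nu$, let $\varphi_{t,j}$ be $\varphi_t$ with its graph over $[x_{j-1},x_{j+1}]$ replaced by the chord. Put $\varphi_{t+1}(x_j)=\varphi_{t,j}(x_j)$.

The function $\varphi_0$ is concave. If $\varphi_t$ is concave, so is each $\varphi_{t,j}$. Then $\varphi_{t+1}$ interpolates the concave function $\min_j\varphi_{t,j}$ at the nodes, and is concave as well.

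Let $E_t=\sum_{i<t}\eta_i$. We claim that

$$U^t\le\varphi_t\circ v+E_t.\tag{5}$$

This holds for $t=0$, since $v>0$. Assume it for $t$, and let $0<j<\nu$. The valuation $W=\min(1,\varphi_{t,j}\circ v+E_t)$ is inductive by Lemma 2(2). It is constant on $X_j=\{s\mid v(s)=x_j\}$ and at least $U^t$ elsewhere. So $\min(U^t,W)$ is a 1-level deflation of $U^t$. Hence $U^{t+1}\le\varphi_{t+1}(x_j)+E_{t+1}$ on $X_j$. On states of value 1, the claim is trivial. This proves (5).

**The random walk.** Let $g_j=x_j-x_{j-1}$. Let $Z_t$ be the walk that is absorbed at $0$ and $1$, and otherwise moves from $x_j$ to $x_{j+1}$ with probability $g_j/(g_j+g_{j+1})$ and to $x_{j-1}$ with the remaining probability. It is a martingale, and $\varphi_t(x)=\Pr_x[Z_t\ne0]$ at every node $x$. Since $x\ge\Pr_x[Z_t=1]$, we get

$$\varphi_t(x)-x\le\Pr\nolimits_x\big[Z_t\notin\{0,1\}\big].$$

Fix $0<j<\nu$. The expectation of $(Z_t-x_j)^+$ grows by $g_jg_{j+1}/(g_j+g_{j+1})$ in a step from $x_j$, and is unchanged in all other steps. As $(y-x_j)^+\le y(1-x_j)$ on $[0,1]$, its total growth is at most

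$$x(1-x_j)-(x-x_j)^+\le x_j(1-x_j)\le\tfrac14.$$

The expected number of visits to $x_j$ is therefore at most $\frac14(1/g_j+1/g_{j+1})$. Summing over $j$, the expected absorption time from any node is at most $H/2$. By Markov's inequality and the Markov property, the walk survives $t$ steps with probability at most $2^{-\lfloor t/H\rfloor}$. Together with (5), this proves the theorem. ∎

### D.3 Deflating with Many Levels

*Proof of Theorem 4.* Let $d=N-k$. If $k<2d-1$, then $N<3d$. Theorem 3 with all $\eta_t=0$ gives a sequence of at most $NH\lceil\log_2(1/\varepsilon)\rceil$ deflations, which is within the claimed bound.

Now let $k\ge2d-1$, so that $N\ge2d$. Number the states so that $v(s_1)\le\dots\le v(s_N)$. Put $\ell=v(s_d)$ and $\ell'=v(s_{N-d+1})$. Partition $S$ into the block $\{s_d,\dots,s_{N-d+1}\}$ and $2d-2$ singletons. Let $\gamma$ be as in Lemma 8(2) for $r=2d-1$.

**Case A:** $\ell'-\ell\le\gamma$. Lemma 8(2) gives an inductive $W\le v+\varepsilon$ with at most $2d-1\le k$ distinct values. It arises from $1$ by a single $k$-level deflation.

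**Case B:** $\ell'-\ell>\gamma$. Then $\ell<1$ and $\ell'>0$. Suppose $U$ is inductive and $U\le v+e$. By Lemma 2(2), the valuations

$$W_1=\min\Big(1,\ v+e\,\frac{1-v}{1-\ell}\Big),\qquad W_2=\min\Big(1,\ v+e\,\frac{v}{\ell'}\Big)$$

are inductive. We have $W_1\ge U$ on the first $d$ states and $W_2\ge U$ on the last $d$ states. So each of the two steps

$$U\ \longrightarrow\ \min(U,W_1)\ \longrightarrow\ \min(U,W_1,W_2)$$

changes at most $k$ states and is a $k$-level deflation. For all $x\in[0,1]$, the mediant inequality gives

$$\min\Big(\frac{1-x}{1-\ell},\ \frac x{\ell'}\Big)\le\frac1{1-\ell+\ell'}\le\frac1{1+\gamma}.$$

The two steps thus reduce the error bound from $e$ to $e/(1+\gamma)$. Starting from $U=1$ and $e=1$, we reach error $\varepsilon$ after $O(\gamma^{-1}\log(1/\varepsilon))\le(q/\varepsilon)^{m^{O(d)}}$ steps. ∎
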